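# Sharp worst-case bounds for capacitated hypergraph vertex separation and for excluding connected subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** For every fixed capacity $u$ and arbitrarily many shores, we determine asymptotically how many vertices of a hypergraph can always be placed in shores. If the clique graph has $n$ vertices and average degree $d\to\infty$, the answer is $(c_u+o(1))\,n/d$, where $c_u=\min\{u,\,4u/(u+1)\}$. This is a special case of a theorem that covers every finite family $\mathcal F$ of connected graphs with at least two vertices each. We give a formula for the smallest constant $\kappa$ such that every graph of maximum degree $\Delta$ can be partitioned into $(\kappa+o(1))\Delta$ sets containing no induced member of $\mathcal F$. The main tool is a decomposition theorem. For fixed $D$ and $g$, every graph of maximum degree $\Delta$ splits into $(1+o(1))\Delta/(D+1)$ induced subgraphs of maximum degree at most $D$, each of which is the clique graph of a hypergraph of girth greater than $g$.

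**Keywords** Hypergraph · Vertex separator · Matrix decomposition · Clustered coloring · Induced subgraphs

**Mathematics Subject Classification** 90C27 · 05C15 · 05C35 · 05C65

## 1 Introduction

Let $\mathcal H$ be a hypergraph, whose hyperedges we call nets. Its *clique graph* $G(\mathcal H)$ joins two distinct vertices if they lie in a common net. In the capacitated hypergraph vertex separator problem (CHVS) we choose at most $k$ disjoint vertex sets, the *shores*. Each shore has at most $u$ vertices, and no net may meet two shores. The objective is to cover as many vertices as possible, and the uncovered vertices form the separator. For $k=\infty$, a vertex set can be covered exactly if all components it induces in $G(\mathcal H)$ have at most $u$ vertices.

We write $[n]=\{1,\dots,n\}$, $a\sim b$ for adjacency, and $N(a)$ for the set of neighbors of $a$. Nets may be repeated and may be singletons. The *incidence graph* of a hypergraph joins each vertex to the nets containing it. The *girth* of the hypergraph is half the length of a shortest cycle in its incidence graph.

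**Applications and literature** With rows as vertices and columns as nets, the CHVS asks for a single-bordered block-diagonal form of a matrix with as many rows in blocks as possible. Borndörfer et al. [5] solve it by branch-and-cut and Bastubbe and Lübbecke [4] by branch-and-price. The latter authors use that feasibility depends only on the clique graph. They classify instances by its density, and they strengthen their model by covering it with fewer nets. Their work suggests two questions. How many rows can be placed in blocks of a given capacity if only this density is known? And what do the nets of the worst instances look like?

Let $d$ be the average degree and $\Delta$ the maximum degree of the clique graph. For $u=1$, Turán's theorem gives the sharp bound $n/(d+1)$. For $u=2$, the answer $(2+o(1))n/d$ follows from a partition theorem of Lovász [17], see Caro and Hansberg [6]. To our knowledge, the constant was not known for any $u\ge3$. For large capacities, Edwards and Farr [8, 9] cover almost $3n/(d+1)$ vertices, and they improve this slightly in [10]. Haxell et al. [13] show that no capacity guarantees more than $4n/(d+2)$ for even $d\geq 4$.

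A partition of all vertices into coverable sets is a coloring with *clustering* $u$; see Wood's survey [20]. Alon et al. [2] show that about $\Delta/4$ colors can be necessary, however large $u$ is. Haxell et al. [14] show that $(1/3-\varepsilon)\Delta$ colors suffice for some small $\varepsilon>0$ when $u$ and $\Delta$ are large. For small clustering, Hendrey and Wood [15] obtain $\lceil\frac25(\Delta+1)\rceil$ colors with $u=6$. The corresponding problem for bounded maximum average degree, which requires more colors, was recently settled by Grzesik et al. [12].

**Our contribution** We answer both questions for every fixed capacity and arbitrarily many shores. The worst-case optimum is $(c_u+o(1))n/d$, and the worst-case number of colors is $(1/c_u+o(1))\Delta$, where

$$c_u=\min\Big\{u,\ \frac{4u}{u+1}\Big\}.$$

Thus clustering $3$ already allows $(1/3+o(1))\Delta$ colors. Clustering $4$ allows $(5/16+o(1))\Delta$ colors, and the coefficient tends to $1/4$ as $u$ grows.

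These statements (Theorem 3) follow from a general result. Theorem 1 determines the leading coefficient of both problems whenever finitely many connected induced subgraphs are excluded. In every case, the asymptotically worst instances are hypergraphs of large girth. The reason is Theorem 2, which splits an arbitrary graph into clique graphs of such hypergraphs and asymptotically needs no more parts than Lovász's theorem.

The proofs use several known ideas. Our potential descends from those of Motzkin and Straus [19] and Lovász [17]. We analyze it with the random independent set of Caro and Wei (see [3]) and Erdős's argument for complete partite hypergraphs [11]. The last rounding step uses a rule from online matching and edge coloring [7, 16].

## 2 Partitioning theorems

Fix a finite nonempty family $\mathcal F$ of connected graphs, each with at least $2$ and at most $h$ vertices. A graph is *$\mathcal F$-free* if none of its induced subgraphs is isomorphic to a member of $\mathcal F$. A vertex set is $\mathcal F$-free if it induces such a graph.

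### 2.1 A pattern based formula

**Definition 1** A *$t$-pattern* is a hypergraph $P$ with $|P|\ge1$ vertices whose nets are divided into $t$ types, such that the nets of each type partition the vertex set. We write $n_i(P)$ for the number of nets of type $i$. The pattern is *admissible* if its girth exceeds $h$ and $G(P)$ is $\mathcal F$-free. For $s\in\mathbb R_{\ge0}^t$ let

$$\kappa(s)=\inf_{P}\ \max_{i\in[t]}\ \frac{s_i\,n_i(P)}{|P|},$$

where $P$ ranges over the admissible $t$-patterns. Finally, let

$$\kappa=\kappa(\mathcal F)=\sup\Big\{\kappa(s):\ t\ge1,\ s\in\mathbb R_{\ge0}^t,\ \sum_i s_i\le1\Big\}.$$

A single vertex with $t$ singleton nets is admissible, so $0\le\kappa\le1$.

**Theorem 1** *The following hold, where the terms $o(1)$ depend only on $\mathcal F$ and the degree bound.*

(a) *Every graph of maximum degree at most $\Delta$ has a partition into at most $(\kappa+o(1))\Delta$ sets that are $\mathcal F$-free, as $\Delta\to\infty$.*

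(b) *Every graph with $n$ vertices and average degree at most $d$ has an $\mathcal F$-free set of size at least $n/((\kappa+o(1))d)$, as $d\to\infty$.*

(c) *For all $\kappa'<\kappa$ and $\Delta\ge1$ there is a graph of maximum degree at most $\Delta$, with $n$ vertices say, in which every $\mathcal F$-free set $S$ satisfies $\kappa'\Delta|S|\le n$.*

By (c), the constant in (a) and (b) is best possible. The main step towards (a) does not depend on $\mathcal F$.

**Theorem 2** *Fix integers $D\ge0$ and $g\ge4$. As $\Delta\to\infty$, every graph of maximum degree at most $\Delta$ has a partition into at most $(1+o(1))\Delta/(D+1)$ sets with the following property. Each set induces a graph of maximum degree at most $D$ that is the clique graph of a hypergraph of girth greater than $g$.*

Complete graphs show that this number of sets is asymptotically optimal even without the girth condition. We prove Theorem 1(c) in Sect. 2.2, Theorem 2 in Sects. 2.3–2.7, and the rest of Theorem 1 in Sect. 2.8.

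### 2.2 Worst instances

**Proposition 1** *For all positive integers $g,r_1,\dots,r_t$ there is a $t$-pattern of girth greater than $g$ whose nets of type $i$ all have $r_i$ vertices.*

*Proof* The free product of cyclic groups of orders $r_1,\dots,r_t$ is residually finite. It therefore has a finite quotient in which no nonempty reduced word with at most $g$ syllables is trivial. Take the elements of this quotient as vertices, and the left cosets of the image of the $i$th factor as nets of type $i$. A cycle of length $2j\le2g$ in the incidence graph would spell a trivial reduced word with $j$ syllables. □

*Proof of Theorem 1(c)* Choose $s$ with $\sum_i s_i\le1$ and $\kappa(s)\ge\kappa'$. Apply Proposition 1 with $g=h$ and $r_i=\lfloor s_i\Delta\rfloor+1$. The clique graph has degree $\sum_i(r_i-1)\le\Delta$.

Let $S\ne\emptyset$ be $\mathcal F$-free. The nonempty intersections of the nets with $S$ form an admissible pattern with at most $n/r_i$ nets of type $i$. Hence

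$$\kappa(s)\le\max_i\frac{s_i\,n}{r_i\,|S|}\le\frac{n}{\Delta|S|}.\tag{1}$$

This proves the claim. □

The next observation explains the girth condition in Definition 1.

**Proposition 2** *Let $A$ be a connected hypergraph with at most $h$ vertices, and let $P$ have girth greater than $h$. Suppose that a map from $A$ to $P$ sends vertices to vertices and nets to nets, preserves incidences, and is injective on every neighborhood in the incidence graph. Then it embeds $G(A)$ as an induced subgraph of $G(P)$.*

*Proof* Join two distinct vertices of $A$ by a shortest path in the incidence graph. Its length is $2j\le2h-2$. Its image is a walk without immediate reversals, and by the girth assumption this walk is a path. The two vertices thus have distinct images.

If $j=1$, they are adjacent and so are their images. If $j\ge2$, they are nonadjacent. So are their images, since a net containing both would create a cycle of length at most $2h$. □

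### 2.3 From random sets to partitions

Suppose that certain graphs, including all edgeless graphs, are called *good*. A vertex set is good if it induces a good graph.

**Proposition 3** *Let $\alpha>0$, $p\in(0,1]$ and $b\in\mathbb N$. Assume that for all sufficiently large real $\Delta$, every graph of maximum degree at most $\Delta$ has a random vertex set $S$, determined by independent random variables, such that*

(i) *$S$ is always a disjoint union of at most $\alpha\Delta$ good sets;*

(ii) *$\Pr(v\in S)\ge p$ for every vertex $v$;*

(iii) *each event $v\in S$ depends on at most $b$ variables, and each variable affects at most $b$ of these events.*

*Then every graph of maximum degree at most $\Delta$ has a partition into at most $(\alpha/p+o(1))\Delta$ good sets.*

*Proof* Fix $\delta\in(0,p)$. The number $|N(v)\setminus S|$ has mean at most $(1-p)\Delta$. It depends on at most $b\Delta$ variables, and each of them changes it by at most $b$. By the bounded differences inequality [18], it exceeds $(1-p+\delta)\Delta$ with probability at most $\exp(-2\delta^2\Delta/b^3)$.

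Each of these exceptional events shares variables with at most $b^2\Delta^2$ others. For $\Delta$ above some constant $\Delta_0$, the Lovász local lemma [3] gives an outcome avoiding all of them. Remove $S$ and repeat with the degree bound $(1-p+\delta)\Delta$. Once the bound is below $\Delta_0$, split the rest into at most $\Delta_0+1$ independent sets.

In total we use at most $\alpha\Delta/(p-\delta)+\Delta_0+1$ sets, and $\delta$ was arbitrary. □

### 2.4 A potential with levels

We now begin the proof of Theorem 2. Fix $\varepsilon\in(0,1/4)$, $g\ge4$, and for the moment a large $D\ge2/\varepsilon^3$. Let $G$ have maximum degree at most $\Delta$, and put

$$\sigma=\frac1{(1-\varepsilon)^2D},\qquad L=\frac1{\varepsilon\sigma},\qquad q=\lceil(1+\varepsilon)\sigma\Delta\rceil .$$

Take $q$ disjoint copies of $G$, called *layers*. Their vertices $(v,\ell)$, $\ell\in[q]$, are called *atoms*. Every vertex will distribute a mass of about $\sigma$ over its atoms.

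The available masses lie on widely separated scales. For a large integer $T$, set

$$\eta=T^{-2},\qquad J=T^2+1,\qquad \rho=\frac{\eta}{T\,(2J^2)^T}.$$

Let $m_J=\eta$, and for $j=J-1,\dots,0$ let

$$k_j=\lceil1/m_{j+1}\rceil,\qquad m_j=\eta\,k_j^{-2}\,(\rho/2)^{(k_j+1)^T}.\tag{2}$$

Then $m_j\le m_{j+1}/2$. We take $T$ large in terms of $\varepsilon,D,g$, and then $\Delta$ large in terms of all of these. In Sects. 2.4–2.6, constants in $O(\cdot)$ do not depend on $T$, $\Delta$ or $G$.

A *state* declares some atoms *active* and gives each active atom $a$ a *level* $\lambda_a\in\{0,\dots,J\}$. Its mass is $y_a=m_{\lambda_a}$, while inactive atoms have mass $0$. Write

$$\sigma_v=\sum_{\ell}y_{(v,\ell)},\qquad y(U)=\sum_{a\in U}y_a,\qquad d_a=y(N(a)).$$

Sums over $a\sim b$ always run over ordered pairs. We fix a state that minimizes

$$\Psi=L\sum_v(\sigma-\sigma_v)^2+2\eta\sum_{a\text{ active}}\lambda_ay_a+\sum_{a\sim b}y_ay_b.$$

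The middle term is the new ingredient. Moving up one level concentrates mass on vastly fewer atoms, yet it costs only $2\eta$ per unit of mass.

Let $U$ be a set of active atoms in one layer. An *exchange* on $U$ deactivates some atoms of $U$ and raises the level of all others by one, provided no level exceeds $J$. We denote the new masses by $y'$ and put $\theta=y'-y$.

**Proposition 4** *Every vertex satisfies $(1-\varepsilon)\sigma\le\sigma_v\le\sigma+\eta$. Every active atom satisfies $d_a\le1$ and $\lambda_a<J$. Every exchange satisfies*

$$\sum_{a\sim b}\theta_a\theta_b\ \ge\ -O(\eta)\,\big(y(U)+y'(U)\big).\tag{3}$$

*Proof* Put $z_v=L(\sigma-\sigma_v)$, and put $p_a=z_v-\eta\lambda_a$ for an active atom $a=(v,\ell)$. An exchange changes $\Psi$ by

$$-2\sum_{a\in U}\theta_a(p_a-d_a)+2\eta\,y'(U)+L\sum_{a\in U}\theta_a^2+\sum_{a\sim b}\theta_a\theta_b,\tag{4}$$

and this quantity is nonnegative. Deactivating a single atom gives

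$$d_a\le p_a+L\eta/2.\tag{5}$$

Hence $z_v\ge-L\eta/2$ whenever $v$ has an active atom. It follows that $\sigma_v\le\sigma+\eta$ for all $v$.

Consequently $v$ has at most $(\sigma+\eta)/m_0$ active atoms, and $\sum_\ell d_{(v,\ell)}\le(\sigma+\eta)\Delta$. Since $q\ge(1+\varepsilon)\sigma\Delta$ and $T$ and $\Delta$ are large, some inactive atom $a=(v,\ell)$ has $d_a\le1-L\eta$. Activating it at level $0$ changes $\Psi$ by $2m_0(d_a-z_v)+Lm_0^2\ge0$. Therefore $z_v\le1-L\eta/2$.

This gives $\sigma_v\ge\sigma-1/L=(1-\varepsilon)\sigma$. Together with (5), it also gives $0\le d_a\le1-\eta\lambda_a$ for every active atom. Thus $d_a\le1$ and $\lambda_a<J$.

Raising a single atom has $\theta_a\ge y'_a/2$, so (4) yields $p_a-d_a\le2\eta+L\eta/2$. Combined with (5), we have $|p_a-d_a|=O(\eta)$. As $|\theta_a|\le\eta$, the first three terms of (4) are $O(\eta)(y(U)+y'(U))$ in absolute value. This proves (3). □

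### 2.5 Induced paths

An *induced path* is a sequence $(a_1,a_2,a_3)$ of distinct atoms with $a_1\sim a_2\sim a_3$ and $a_1\not\sim a_3$. The *weight* of a sequence of atoms is the product of their masses. Let $\pi(U)$ be the total weight of the induced paths in $U$. The following proposition says that every set of bounded mass resembles a disjoint union of cliques.

**Proposition 5** *Fix $K\ge1$. Every set $U$ of active atoms in one layer with $y(U)\le K$ satisfies $\pi(U)=O(T^{-1/3})$, with a constant depending on $K$.*

*Proof* Let $w=y(U)$. We may assume $w\ge\eta$, because $\pi(U)\le w^3$. For $a\in U$ put $\delta_a=y(N(a)\cap U)\le1$, and let $E=\sum_{a\in U}y_a\delta_a$. We find an independent set that profits from induced paths, and then turn it into an exchange.

*An independent set.* Draw $a_1,\dots,a_T$ independently from $U$, with probabilities $y_a/w$. Let $I$ contain every index $i$ such that $a_i$ is neither equal nor adjacent to an earlier atom. Add the index $3$ if $(a_1,a_2,a_3)$ is an induced path; in that case $2\notin I$. The atoms indexed by $I$ are distinct and pairwise nonadjacent. Put $Y=\sum_{i\in I}\delta_{a_i}^2$.

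With $\xi_a=(\delta_a+y_a)/w$, the first rule contributes

$$\sum_{a\in U}y_a\,\frac{\delta_a^2}{\delta_a+y_a}\,\big(1-(1-\xi_a)^T\big)\ \ge\ \sum_{a\in U}y_a\Big(\delta_a-\eta-\frac wT\Big)$$

to $\mathbb EY$. Here we used $\delta_a-y_a\le\delta_a^2/(\delta_a+y_a)\le w\xi_a$ and $\xi(1-\xi)^T\le1/T$.

Let $y_a\pi_a$ be the weight of the induced paths in $U$ that end in $a$. Then $\pi_a\le\delta_a$. By Jensen's inequality, the second rule contributes

$$w^{-3}\sum_{a\in U}y_a\pi_a\delta_a^2\ \ge\ w^{-3}\sum_{a\in U}y_a\pi_a^3\ \ge\ \pi(U)^3/w^5 .$$

Altogether,

$$\mathbb EY\ge E+\pi(U)^3/K^5-O(1/T).$$

The *profile* of an outcome consists of the set $I$, the levels $\lambda_{a_i}$, and the rounded values $b_i=\eta\lfloor\delta_{a_i}/\eta\rfloor$ for $i\in[T]$. There are at most $(2J^2)^T$ profiles. Since $Y\le T$, those of probability less than $\rho$ contribute at most $\eta$ to $\mathbb EY$. Moreover, $b_i^2\ge\delta_{a_i}^2-2\eta$. Hence some profile of probability at least $\rho$ satisfies

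$$\sum_{i\in I}b_i^2\ge E+\pi(U)^3/K^5-O(1/T).\tag{6}$$

Fix this profile, and let $j(i)$ be the level that it prescribes in coordinate $i$.

*Blowing it up.* We claim that there are sets $B_i\subseteq U$ with $|B_i|=k_{j(i)}$ such that every tuple in $B_1\times\dots\times B_T$ has this profile.

Treat the coordinates in order of nonincreasing level, so that the numbers $k_{j(i)}$ are nondecreasing. Treating a coordinate of level $j$ means replacing it by $k=k_j$ independent samples. Call a configuration *successful* if the samples within each treated coordinate are distinct and every choice of one sample per coordinate has the fixed profile. We show that after $r$ steps the success probability is at least $(\rho/2)^{(k+1)^r}$, where $k$ is the value used in step $r$.

Before step $r$, the probability is at least $(\rho/2)^{(k+1)^{r-1}}$. Condition on all other coordinates and apply Jensen's inequality. All $k$ new samples complete the other coordinates to successful configurations with probability at least

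$$(\rho/2)^{k(k+1)^{r-1}}\ge2\,(\rho/2)^{(k+1)^r}.$$

Two new samples are the same atom of level $j$ with probability at most $k^2m_j/\eta$. By (2), this is at most $(\rho/2)^{(k+1)^r}$. The induction is complete, and the claim follows.

*The exchange.* By the definition of $I$, the sets $B_i$ with $i\in I$ are disjoint and have no edges between them. For $i\in I$, raise $\lceil b_i/m_{j(i)+1}\rceil\le k_{j(i)}$ atoms of $B_i$ by one level. Deactivate all other atoms of $U$.

The new mass $\mu_i$ of $B_i$ lies in $[b_i,b_i+\eta]$, and $\delta_a\ge b_i$ for all $a\in B_i$. Therefore

$$\sum_{a\sim b}\theta_a\theta_b\ \le\ \sum_{i\in I}(\mu_i^2-2\mu_ib_i)+E\ \le\ E-\sum_{i\in I}b_i^2+T\eta^2.$$

Since $y'(U)\le2T$, the left-hand side is at least $-O(1/T)$ by (3). Comparing with (6) gives $\pi(U)^3=O(1/T)$. □

### 2.6 Short cycles

A *bad cycle* is a sequence $(a_1,\dots,a_j)$ of distinct vertices or atoms that forms a cycle in this order, with $4\le j\le g$ and $a_1\not\sim a_3$.

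**Proposition 6** *If a graph has no bad cycle, then its maximal cliques form a hypergraph of girth greater than $g$.*

*Proof* The union of two distinct maximal cliques contains two nonadjacent vertices. If the cliques shared two vertices, these four vertices would form a bad cycle. Hence every edge lies in exactly one maximal clique.

Suppose that a cycle of the incidence graph passes through vertices $a_1,\dots,a_j$ with $3\le j\le g$. The edges $a_1a_2$ and $a_2a_3$ lie in different maximal cliques, so $a_1\not\sim a_3$. Thus $j\ge4$, and we have found a bad cycle. □

**Proposition 7** *Let $\beta>0$ and let $T$ be sufficiently large. For every set $W$ of active atoms in one layer, the bad cycles in $W$ have total weight at most $\beta\,y(W)$.*

*Proof* We work in the graph induced by $W$. Let $\omega(a,a')=y(N(a)\cap N(a'))$. Since all neighborhoods have mass at most $1$, we have $\sum_{a'}y_{a'}\,\omega(a,a')\le1$. We first bound

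$$\Sigma=\sum_{a\ne a',\ a\not\sim a'}y_ay_{a'}\,\omega(a,a')^2.$$

Fix $\gamma>0$. Pairs with $\omega(a,a')<\gamma$ contribute at most $\gamma\,y(W)$. The set $U_a=\{a':\omega(a,a')\ge\gamma\}$ has mass at most $1/\gamma$. For $a'\in U_a$, expand $\omega(a,a')^2$ as a sum over common neighbors $b,b'$. There are three cases.

- Terms with $b=b'$ contribute at most $\eta\,y(W)$.
- If $b\sim b'$, then $(a,b',a')$ is an induced path in $N(b)$. These terms contribute at most $\sum_by_b\,\pi(N(b))$.
- Otherwise $(b,a',b')$ is an induced path in $N(a)\cup U_a$. These terms contribute at most $\sum_ay_a\,\pi(N(a)\cup U_a)$.

By Proposition 5 with $K=1+1/\gamma$, we obtain $\Sigma\le2\gamma\,y(W)$ for large $T$.

For $j\ge4$, consider the walks from $a'$ to $a$ with $j-3$ interior atoms. Let $\omega_j(a,a')$ be the total weight of their interior sequences. Summing one step at a time gives $\omega_j(a,a')\le1$ and $\sum_{a,a'}y_ay_{a'}\,\omega_j(a,a')\le y(W)$. By the Cauchy–Schwarz inequality, the bad cycles of length $j$ have weight at most

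$$\sum_{a\ne a',\ a\not\sim a'}y_ay_{a'}\,\omega(a,a')\,\omega_j(a,a')\le\sqrt{\Sigma\,y(W)}\le\sqrt{2\gamma}\;y(W).$$

It remains to choose $\gamma$ with $g\sqrt{2\gamma}\le\beta$. □

### 2.7 Rounding the state

*Proof of Theorem 2* Apply Proposition 7 with $\beta=\varepsilon/(2gD^g)$. Every nonempty set $W$ of active atoms in one layer then contains an atom $a$ such that the bad cycles in $W$ through $a$ have weight at most $g\beta y_a$. Remove such atoms one after another, and *charge* every bad cycle to its first removed atom. The weight charged to any atom $a$ is at most $g\beta y_a$.

Now let every vertex $v$ independently choose one of its atoms. It chooses $a$ with probability $y_a/\sigma_v$, which is at most $(1-\varepsilon)Dy_a$ by Proposition 4. We discard $v$ if its atom has more than $D$ chosen neighbors, or if some bad cycle charged to its atom consists entirely of chosen atoms. Let $S$ be the set of remaining vertices.

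Condition on $v$ choosing $a$. The number of chosen neighbors is a sum of independent indicators with mean at most $(1-\varepsilon)D$. By Chebyshev's inequality, it exceeds $D$ with probability at most $1/(\varepsilon^2D)\le\varepsilon/2$. The atoms of a cycle belong to distinct vertices. Hence some charged cycle is chosen with probability at most $D^gg\beta=\varepsilon/2$. Thus $\Pr(v\in S)\ge1-\varepsilon$.

Call a graph good if it has maximum degree at most $D$ and no bad cycle. The layers split $S$ into at most $q\le(1+2\varepsilon)\sigma\Delta$ good sets.

Each vertex has at most $(\sigma+\eta)/m_0$ active atoms, and each active atom has at most $1/m_0$ active neighbors. The graph that joins vertices with adjacent active atoms therefore has degree bounded independently of $\Delta$. The event $v\in S$ depends only on the choices within distance $g$ of $v$ in this graph. Proposition 3 now gives a partition into at most

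$$\Big(\frac{1+2\varepsilon}{(1-\varepsilon)^3D}+o(1)\Big)\Delta$$

good sets.

Finally, let an arbitrary degree bound $D'\ge0$ be given. Choose $D\ge2/\varepsilon^3$ such that $D'+1$ divides $D+1$. As in [17], split each good set into $(D+1)/(D'+1)$ parts with the fewest edges inside parts. Each part has maximum degree at most $D'$, since otherwise moving one vertex would reduce this number. The parts still contain no bad cycle, so Proposition 6 applies to them. Letting $\varepsilon\to0$ proves the theorem for $D'$. □

### 2.8 Hypergraphs of large girth

It remains to find large $\mathcal F$-free sets inside the parts produced by Theorem 2.

**Proposition 8** *Let $\varepsilon\in(0,1/4)$ and let $D$ be sufficiently large in terms of $\mathcal F$ and $\varepsilon$. Let $\mathcal H$ have girth greater than $2D$, and let $G(\mathcal H)$ have maximum degree at most $D$. Then there is a random $\mathcal F$-free set $S$ with*

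$$\Pr(v\in S)\ge\frac{(1-\varepsilon)^4}{(\kappa+\varepsilon)D}\qquad\text{for every vertex }v.$$

*The set is determined by independent variables attached to vertices and nets. The event $v\in S$ depends only on the variables of the vertices within distance $D+1$ of $v$ and of their non-singleton nets.*

*Proof* Constants in $O(\cdot)$ now depend only on $\mathcal F$ and $\varepsilon$. Put

$$x=\frac{(1-\varepsilon)^3}{(\kappa+\varepsilon)D}\le\frac1{\varepsilon D}.$$

Call a net $e$ *big* if $|e|-1\ge\varepsilon D/4$, and *small* otherwise. For each vertex $v$, number its big nets $e_1(v),\dots,e_t(v)$ and put $s_i(v)=(|e_i(v)|-1)/D$. Two nets share at most one vertex, so $\sum_is_i(v)\le1$ and $t\le4/\varepsilon$.

*Choosing patterns.* For a fixed pattern, the condition $\max_is_in_i(P)<(\kappa+\varepsilon)|P|$ is open in $s$. By compactness there is a finite list of admissible patterns, depending only on $\mathcal F$ and $\varepsilon$, from which every $v$ can be assigned a $t$-pattern $P_v$ with

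$$s_i(v)\,n_i(P_v)\le(\kappa+\varepsilon)|P_v|\qquad\text{for all }i\in[t].\tag{7}$$

For $t=0$ we use a single vertex. We take the patterns in the list to be disjoint and call their nets *labels*. Let $M$ be the number of labels.

Let $e$ be a big net and $\varphi$ a net of type $i$ in a listed pattern $P$. Define

$$p_e(\varphi)=\frac\varepsilon M+\frac{x}{(1-\varepsilon)|P|}\,\big|\{v\in e:\ P_v=P,\ e_i(v)=e\}\big|.\tag{8}$$

By (7), for large $D$,

$$\sum_\varphi p_e(\varphi)\le\varepsilon+\frac{x}{1-\varepsilon}\,|e|\,\frac{(\kappa+\varepsilon)D}{|e|-1}=\varepsilon+(1-\varepsilon)^2\frac{|e|}{|e|-1}\le1 .$$

Independently for each big net $e$, give it the label $\varphi$ with probability $p_e(\varphi)$, and no label with the remaining probability. Also let every vertex $v$ independently choose a uniformly random vertex $f_v$ of $P_v$.

Write $\varphi_i(f)$ for the net of type $i$ that contains a pattern vertex $f$. Call $v$ *eligible* if $e_i(v)$ has the label $\varphi_i(f_v)$ for all $i$. For an eligible vertex put

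$$x_v=x\Big/\prod_ip_{e_i(v)}\big(\varphi_i(f_v)\big),$$

and put $x_v=0$ otherwise. Then $\mathbb Ex_v=x$ and $x_v\le(M/\varepsilon)^{4/\varepsilon}x=O(1/D)$.

*Bounding loads.* We divide the nets into *cells*. A small net is a single cell. A big net is divided according to the value of $f_v$. The *load* of a cell $Z$ at a vertex $v\in Z$ is $\sum_{v'\in Z\setminus\{v\}}x_{v'}$.

Condition on $f_v$ and on the labels of the nets at $v$, and suppose that $v$ is eligible. Consider a big net $e=e_i(v)$ with label $\varphi$. A vertex $v'\in e\setminus\{v\}$ can contribute to the load at $v$ only if $P_{v'}=P_v$ and $e_i(v')=e$. In that case its expected contribution is $x/(|P_v|\,p_e(\varphi))$. By (8), the expected load is at most $1-\varepsilon$.

For a small net $e$, the expected load is $(|e|-1)x\le1/4$. The expected loads at $v$ sum to at most $4/\varepsilon+Dx\le5/\varepsilon$.

Since the girth exceeds $3$, two neighbors of $v$ share no net that avoids $v$. Their contributions are therefore conditionally independent. Each contribution is $O(1/D)$, so the variances of all loads at $v$ sum to $O(1/D)$. By Chebyshev's inequality, the following holds with conditional probability $1-O(1/D)$:

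$$\text{every load at }v\text{ is at most }1-\varepsilon/2,\text{ and their sum is at most }6/\varepsilon.\tag{9}$$

Let $\bar x_v=x_v$ if (9) holds, and $\bar x_v=0$ otherwise. For large $D$ we have $\mathbb E\bar x_v\ge(1-\varepsilon)x$.

*Selecting vertices.* Condition on all labels and all $f_v$. Process the vertices in the order of a fixed proper coloring of $G(\mathcal H)$ with $D+1$ colors. For a cell $Z\ni v$, let $r(Z,v)$ be the sum of $\bar x_{v'}$ over the earlier vertices $v'\in Z$. If $\bar x_v>0$ and no cell at $v$ contains a selected vertex yet, select $v$ with probability

$$\bar x_v\Big/\prod_{Z\ni v}\big(1-r(Z,v)\big),$$

using a private random variable. For $0\le r\le1-\varepsilon/2$ we have $1-r\ge(\varepsilon/2)^{2r}$. By (9), the denominator is thus at least $(\varepsilon/2)^{12/\varepsilon}$, and the quotient is at most $1$ for large $D$. Let $S$ be the set of selected vertices. It has at most one vertex in each cell.

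We show by induction that $v$ is selected with conditional probability exactly $\bar x_v$. A cell $Z\ni v$ contains no earlier selected vertex with probability $1-r(Z,v)$. This event depends only on the private variables of vertices reached from $v$ by paths that start through $Z$ and have decreasing colors.

Such paths have at most $D$ steps and do not return to $v$. Different cells at $v$ lie in different nets. If paths starting through different cells met, the incidence graph would have a cycle of length at most $4D$, contrary to the girth assumption. The events are therefore independent, which completes the induction.

Averaging gives $\Pr(v\in S)\ge(1-\varepsilon)x$. The stated locality also follows from this description.

*Excluding $\mathcal F$.* Let $A\subseteq S$ be connected with $|A|\le h$. Adjacent vertices of $A$ share a big net, and its label belongs to the patterns of both. Thus all vertices of $A$ have the same pattern $P$.

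Consider the hypergraph on $A$ formed by the big nets meeting $A$, restricted to $A$. Map each vertex $v$ to $f_v$ and each net to its label. This map preserves incidences. It is injective at each vertex because the labels there have different types. It is injective at each net because a cell contains at most one selected vertex. By Proposition 2, the graph induced by $A$ is isomorphic to an induced subgraph of $G(P)$, so it is not a member of $\mathcal F$. □

*Proof of Theorem 1(a) and (b)* Fix $\varepsilon$ and take $D$ as in Proposition 8. For large $\Delta$, Theorem 2 with $g=2D$ splits the graph into at most $(1+\varepsilon)\Delta/D$ parts. Apply Proposition 8 independently in all parts. The union of the resulting sets satisfies the assumptions of Proposition 3, where good now means $\mathcal F$-free. We obtain a partition into at most

$$\Big(\frac{(1+\varepsilon)(\kappa+\varepsilon)}{(1-\varepsilon)^4}+o(1)\Big)\Delta$$

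sets. Since $\varepsilon$ was arbitrary, (a) follows.

For (b), fix $\varepsilon>0$. By (a), there is a constant $b\geq 1$ such that $(\kappa+\varepsilon)(\Delta+b)$ sets suffice for every $\Delta\ge0$. Delete vertices of maximum degree one at a time, and let $\Delta_j$ be the maximum degree when $j$ vertices remain. Then $\sum_j\Delta_j\le nd/2$, and so

$$\sum_{j=1}^n(\Delta_j+b)\le\sum_{j=1}^n\frac{j\,(d+2b)}{n}.$$

Hence $\Delta_j+b\le j(d+2b)/n$ for some $j$. Partition the corresponding subgraph by (a). Its largest part has at least $n/((\kappa+\varepsilon)(d+2b))$ vertices. □

## 3 Explicit results

We now evaluate $\kappa$, first for the CHVS and then for other families. Two observations are used throughout.

Disjoint unions of admissible patterns are admissible. Hence the closure $C_t$ of the set of vectors $(n_i(P)/|P|)_{i\in[t]}$, taken over admissible $t$-patterns, is convex.

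Next, let $\chi>0$ and $\sum_is_i\le1$. Put $\alpha_i=1-\chi/s_i$ if $s_i>\chi$, and $\alpha_i=0$ otherwise. If $\mathbf 1-\alpha\in C_t$, then $\kappa(s)\le\chi$. If exactly $j$ coordinates of $s$ exceed $\chi$, the Cauchy–Schwarz inequality gives

$$\sum_i\alpha_i\le j-\chi j^2.\tag{10}$$

### 3.1 Arbitrarily many shores

**Theorem 3** *Fix $u\ge1$ and $\varepsilon>0$, and let $c_u=\min\{u,\,4u/(u+1)\}$. For all sufficiently large $d$, the CHVS with capacity $u$ and $k=\infty$ has the following properties.*

(a) *If $G(\mathcal H)$ has $n$ vertices and average degree at most $d$, then some solution covers at least $(c_u-\varepsilon)n/d$ vertices.*

(b) *If $G(\mathcal H)$ has maximum degree at most $d$, then its vertices can be partitioned into at most $(1/c_u+\varepsilon)d$ sets, each of which is covered by a solution.*

(c) *There is a hypergraph whose clique graph has maximum degree at most $d$ and in which no solution covers more than a fraction $c_u/d$ of the vertices.*

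*Proof* Let $\mathcal F$ consist of all connected graphs with $u+1$ vertices, and put $\chi=1/c_u$. We show that $\kappa=\chi$.

In an admissible pattern, every component has at most $u$ vertices, and its incidence graph is a tree. For $t=1$ this gives $n_1(P)\ge|P|/u$, so $\kappa(1)\ge1/u$. For $t=2$, a component with $m$ vertices has $m+1$ nets. Thus $n_1(P)+n_2(P)\ge(1+1/u)|P|$, and $\kappa(\frac12,\frac12)\ge(u+1)/(4u)$. This proves $\kappa\ge\chi$, and (1) gives (c).

Conversely, consider the pattern on $u$ vertices with one net of type $i$ and singleton nets of all other types. It is admissible. Its vector has entry $1/u$ in coordinate $i$ and entry $1$ elsewhere. The one-vertex pattern has vector $\mathbf 1$. By convexity, $C_t$ contains $\mathbf 1-\alpha$ whenever $\alpha\ge0$ and $\sum_i\alpha_i\le1-1/u$.

By (10), it suffices to check that $\chi\ge(j-1+1/u)/j^2$ for all $j\ge1$. For $j=1$ this says $\chi\ge1/u$. For $j\ge2$, both $(j-1)/j^2$ and $1/j^2$ are at most $1/4$, so the right-hand side is at most $(u+1)/(4u)$. Hence $\kappa=\chi$, and Theorem 1 gives (a) and (b). □

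**Remark 1** For $u\le3$, a single net is an asymptotically worst instance. For $u\ge3$, so is a hypergraph of large girth in which every vertex lies in two nets of equal size. The latter corresponds to a matrix with two nonzero entries per row. Part (a) remains true for every finite $k\ge4n/d$, since we may discard covered vertices until at most $k$ are left.

### 3.2 Excluded stars

**Proposition 9** *If $\mathcal F=\{K_{1,r+1}\}$ with $r\ge1$, then $\kappa=1/(4r)$.*

*Proof* A pattern of girth greater than $r+2$ is admissible exactly if every vertex lies in at most $r$ non-singleton nets. For $t=2r$ we therefore have $\sum_in_i(P)\ge r|P|$. The uniform vector $s$ gives $\kappa\ge1/(4r)$.

For $R\subseteq[t]$ with $|R|\le r$, Proposition 1 provides admissible patterns with arbitrarily large nets of the types in $R$ and singleton nets of all other types. Hence $\mathbf 1-\mathbf 1_R\in C_t$. By convexity, $\mathbf 1-\alpha\in C_t$ for all $\alpha\in[0,1]^t$ with $\sum_i\alpha_i\le r$. Since $j-j^2/(4r)\le r$, inequality (10) gives $\kappa\le1/(4r)$. □

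For $r=1$ the parts are disjoint unions of cliques. Thus the largest subchromatic number [1] of a graph of maximum degree $\Delta$ is $(1/4+o(1))\Delta$. For claw-free parts the answer is $(1/8+o(1))\Delta$.

### 3.3 Linear and sublinear families

A *block graph* is a connected graph whose blocks are cliques.

**Proposition 10** *If $\mathcal F$ contains a block graph, then $\kappa\ge h^{-3}$. Otherwise $\kappa=0$, so that $o(\Delta)$ parts suffice.*

*Proof* In a pattern of girth greater than $h$, every connected set of at most $h$ vertices induces a block graph. If $\mathcal F$ contains no block graph, all these patterns are admissible. Proposition 1 with large nets then gives $\kappa=0$.

Now let $B\in\mathcal F$ be a block graph, and take $t=h$ and $s_i=1/h$. Suppose that an admissible pattern $P$ has $n_i(P)<|P|/h^2$ for all $i$. As long as some net has between $1$ and $h-1$ remaining vertices, delete these vertices. There are fewer than $|P|/h$ nets, so some vertices survive. Each survivor lies in $h$ nets with at least $h$ survivors each.

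Map the blocks of $B$ into these nets one at a time, following the block tree. At each cut vertex, use a net not yet used at that vertex, and map each block injectively to survivors. By Proposition 2, this yields an induced copy of $B$ in $G(P)$, a contradiction. Hence $\kappa(s)\ge h^{-3}$. □

## 4 Conclusion

We have determined the asymptotic worst case of the CHVS with arbitrarily many shores for every fixed capacity. The same argument settles the leading coefficient for every finite family of excluded connected induced subgraphs. It shows that an arbitrary graph can be split, with no asymptotic loss, into hypergraphs whose nets are arranged locally like a tree.

The results are asymptotic in the degree, and the recursion (2) makes the thresholds far too large for computation. Reasonable error terms are therefore a natural next goal. We also leave open the worst case for a fixed number $k$ of shores, and the list coloring version of Theorem 1.

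## References

1. Albertson, M.O., Jamison, R.E., Hedetniemi, S.T., Locke, S.C.: The subchromatic number of a graph. Discrete Math. **74**, 33–49 (1989)
2. Alon, N., Ding, G., Oporowski, B., Vertigan, D.: Partitioning into graphs with only small components. J. Combin. Theory Ser. B **87**, 231–243 (2003)
3. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
4. Bastubbe, M., Lübbecke, M.E.: A branch-and-price algorithm for capacitated hypergraph vertex separation. Math. Program. Comput. **12**, 39–68 (2020)
5. Borndörfer, R., Ferreira, C.E., Martin, A.: Decomposing matrices into blocks. SIAM J. Optim. **9**, 236–269 (1998)
6. Caro, Y., Hansberg, A.: New approach to the $k$-independence number of a graph. Electron. J. Combin. **20**(1), P33 (2013)
7. Cohen, I.R., Wajc, D.: Randomized online matching in regular graphs. In: Proceedings of SODA (2018)
8. Edwards, K., Farr, G.: Fragmentability of graphs. J. Combin. Theory Ser. B **82**, 30–37 (2001)
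9. Edwards, K., Farr, G.: Planarization and fragmentability of some classes of graphs. Discrete Math. **308**, 2396–2406 (2008)
10. Edwards, K., Farr, G.: Improved upper bounds for planarization and series-parallelization of degree-bounded graphs. Electron. J. Combin. **19**(2), P25 (2012)
11. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. **2**, 183–190 (1964)
12. Grzesik, A., Kopfová, L., Kucheriya, G., Li, B., Prorok, M.: Proof of the mad conjecture and its coloring applications. arXiv:2610.04645 (2026)
13. Haxell, P., Pikhurko, O., Thomason, A.: Maximum acyclic and fragmented sets in regular graphs. J. Graph Theory **57**, 149–156 (2008)
14. Haxell, P., Szabó, T., Tardos, G.: Bounded size components—partitions and transversals. J. Combin. Theory Ser. B **88**, 281–297 (2003)
15. Hendrey, K., Wood, D.R.: Defective and clustered choosability of sparse graphs. Combin. Probab. Comput. **28**, 791–810 (2019)
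16. Kulkarni, J., Liu, Y.P., Sah, A., Sawhney, M., Tarnawski, J.: Online edge coloring via tree recurrences and correlation decay. In: Proceedings of STOC (2022)
17. Lovász, L.: On decomposition of graphs. Studia Sci. Math. Hungar. **1**, 237–238 (1966)
18. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
19. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965)
20. Wood, D.R.: Defective and clustered graph colouring. Electron. J. Combin., Dynamic Survey DS23 (2018)
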